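\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{^{\text{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\text{tr}}

\begin{document}

\title{Order-Optimal Distributed Filtering of Locally Observable Nonexpansive Systems with Partial Sharing and Any Number of Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the tracking of a linear Gaussian system when each agent broadcasts only $l$ numbers per instant and an arbitrary fixed set of agents mounts a causal, but otherwise unrestricted, coordinated attack. We assume that the $m$-dimensional state is observable from each agent, however noisily, and that the state matrix has norm at most one in coordinates that whiten the state noise. Let $\gamma_i$ be the worst-direction error variance that agent $i$ could attain with unlimited messages if the Byzantine agents were known and removed. For agents that know the graph and the sensor models, we construct a filter whose long-run average error variance in every direction is at most $54\gamma_i+4\lceil m/l\rceil$, at all regular agents simultaneously and on every graph. No filter can guarantee less than $\gamma_i$, so this is optimal within a factor of $62$ whenever $l\geq m/\gamma_i$. The filter uses a random search, and its transient can be very long. We therefore also give a low-complexity consensus filter with learned weights. For a directly measured random walk, its long-run mean squared error (MSE) under any such attack is at most $3.4$ times that of an attack-free partial-sharing consensus filter run by the regular agents with the same scalar gain and any symmetric, normalized weights.
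\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensor} networks track a dynamic state more accurately than any of their members because they average measurement noise over many hops. Consensus-based filters do so with one exchange per instant~\cite{olfati,carli}, and partial sharing lowers the cost further by transmitting only $l$ of the $m$ entries of an estimate~\cite{pdlms}. The same links, however, also spread the data falsified by Byzantine agents.

Moradi \emph{et al.}~\cite{moradi} brought these two issues together. They showed that partial sharing attenuates coordinated Gaussian perturbations in a consensus-based filter, and they designed worst-case perturbations under an energy constraint. Partial sharing has since been used as a defense in federated learning as well~\cite{lari}. In~\cite{moradi}, the error grows without bound with the attack energy, and the best accuracy attainable with $l$ shared entries is not determined.

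Many countermeasures limit the number of adversaries. The observers of~\cite{mitra} recover a noise-free state on sufficiently redundant graphs, and~\cite{mishra} attains the optimal error at a fusion center by testing Kalman filters on subsets of the sensors. Neither work needs local observability. The schemes in~\cite{chen,valid} raise an alarm when they cannot certify their result. Alternatively, an agent can score its neighbors against its own data. This tolerates any number of Byzantine agents~\cite{li}, but the guarantee is an improvement on the non-cooperative agent, rather than the retention of the multi-hop gain.

The multi-hop gain is delicate even without attacks. For a random-walk state,~\cite{frongillo} attains the optimal error with short messages on the complete graph and names general graphs as a long-term goal. Information loss along a network of learners that pass on only their predictions is quantified in~\cite{kearns,bateni}. Under attack, one could forward every measurement along every path, as in~\cite{dolev}, but the messages would grow exponentially with the network. With $l$ numbers per instant, agents must merge data before anyone knows which data are genuine, and a Byzantine majority prevents them from agreeing on whom to exclude.

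This paper shows that these obstacles cost only a constant factor. For locally observable, nonexpansive systems and a known network model, we propose a Byzantine-resilient level-based distributed filter (BR-LDF). In long-run average and in the worst direction, each regular agent $i$ comes within a factor of $62$ of the error $\gamma_i$ of an oracle with unlimited messages and known adversaries, provided that $l\geq m/\gamma_i$. There is no condition on the graph, on the number of Byzantine agents, or on the attack energy. To our knowledge, no earlier resilient filter with messages of fixed size has such a guarantee. Since the BR-LDF converges slowly, we also propose an anchored consensus filter (BR-ACF), which needs no search and no knowledge of the graph. For nonexpansive systems with a common observation matrix, it matches attack-free consensus filtering up to a factor that does not depend on the network.

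Several ingredients are borrowed. Validation on local data appears in~\cite{li}, and block tests on residual covariances in~\cite{mishra}. Keeping a configuration until it fails and then redrawing it is the idea of trial-and-error learning~\cite{young}, and geometrically growing patience is familiar from the timeouts of~\cite{pbft}. Lemma~\ref{lem:local} adapts an argument from predictive control~\cite{grimm}, and anchoring resembles the opinion model of~\cite{fj}. The new element of the BR-LDF is a system of levels that synchronizes nearby regular agents without any agreement or accusation.

Section~II sets up the model and the benchmark. Section~III describes the BR-LDF, and Section~IV proves its resilience. Section~V treats the BR-ACF. Section~VI presents attacks and lower bounds, Section~VII works out an example, and Section~VIII concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Bold lowercase and uppercase letters stand for vectors and matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\tr(\cdot)$ for the trace, $\otimes$ for the Kronecker product, and $\preccurlyeq$ for the positive semidefinite order. The constants $c,C>0$ and those implied by $O(\cdot)$ may depend on the system, the graph, and the design parameters, but never on the attack or on time.

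\section{System Model and Attack Model}

The $L$ agents are the vertices of an undirected graph $\mc G(\mc V,\mc E)$ with reliable links, and $\mc N_i$ is the set of neighbors of agent $i$. The state $\mb x(k)\in\mathbb R^m$ and the measurements obey
\begin{equation}
\begin{aligned}
\mb x(k+1)&=\mb A\mb x(k)+\mb w(k)\\
\mb y_i(k)&=\mb H_i\mb x(k)+\mb v_i(k)
\end{aligned}
\end{equation}
where $\mb x(0)$ is Gaussian and the noises are white, zero-mean, Gaussian, and independent of each other and of $\mb x(0)$. Their covariances $\mb Q$ and $\mb R_i$ are positive definite. We use coordinates in which $\mb Q=\mb I$, and call the system \emph{nonexpansive} if $\|\mb A\|\leq1$ in these coordinates.

At instant $k$, a regular agent outputs an estimate $\hat{\mb x}_i(k)$ based on what it has seen before $k$. It broadcasts $l\leq m$ real numbers computed from the same data and, possibly, from fresh private random draws. It then receives $\mb y_i(k)$ and the messages of its neighbors. This is the timing of~\cite{moradi}.

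A fixed, unknown set $\mc B\subset\mc V$ of any size is Byzantine. Its members may collude and send arbitrary values, possibly different ones to different neighbors. They may know the state and all noises and draws up to the current instant. The only restriction is causality. Let $\mc F_k$ be generated by $\mb x(0)$ and by all noises, draws, and messages before instant $k$. We require that the noises and the regular agents' draws at instant $k$ be independent of each other and of $\mc F_k$.

\noindent\textbf{Assumption~1}: Every pair $(\mb A,\mb H_i)$ is observable.

This is weaker than the invertibility of $\mb H_i\T\mb R_i^{-1}\mb H_i$ used in the stability proof of~\cite{moradi}, and Remark~\ref{rem:obs} shows that it cannot simply be dropped. By least squares on $\mb y_i(k),\ldots,\mb y_i(k+m-1)$, agent $i$ obtains a \emph{probe}
\begin{equation}
\mb p_i(k)=\mb x(k)+\mb g_i(k)
\end{equation}
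where $\mb g_i(k)$ is a fixed linear function of the noises at instants $k,\ldots,k+m-1$. Thus $\mb g_i(k)$ is independent of $\mc F_k$, with zero mean and a known covariance $\mb G_i$, which may be very large.

With $\mb e_i(k)=\hat{\mb x}_i(k)-\mb x(k)$, we measure performance by
\begin{equation}
\bar{\mb P}_i(T)=\frac1T\sum_{k=1}^T\E\{\mb e_i(k)\mb e_i\T(k)\}.
\end{equation}
Its trace is the MSE and its norm is the error in the worst direction. We average over time because attacks need not be stationary.

Let $\text{dist}(i,j)$ be the distance in the subgraph induced by the regular agents. The benchmark for a regular agent $i$ is
\begin{equation}\label{bench}
\mb P_i^*=\lim_{k\to\infty}\text{Cov}\big(\mb x(k)\,\big|\,\mb y_j(t):\ t\leq k-1-\text{dist}(i,j)\big)
\end{equation}
and $\gamma_i=\|\mb P_i^*\|$. The limit exists because the Kalman filter of the regular component of $i$ converges. The conditioning includes every measurement that can reach $i$ in time through regular agents. Since $\mb P_i^*\succcurlyeq\mb Q$, we have $\gamma_i\geq1$.

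\section{Byzantine-Resilient Level-Based Distributed Filter}

Each agent maintains an integer \emph{level}, which fixes both the delay with which it transmits estimates and the accuracy it demands of them. On odd instants, it helps to compute a Kalman predictor along a tree. On even instants, it passes on a finished estimate. When its own probes show that this estimate is too poor, it changes its source and eventually raises its level. The agents know $\mc G$ and the sensor models, but nothing about $\mc B$.

\emph{Parameters.} For a rooted subtree $\mc U$ of $\mc G$, let $\hat{\mb x}_{\mc U}(k)$ be the steady-state Kalman predictor that uses the sensors of $\mc U$, started at zero, and let $\mb P_{\mc U}$ be its limiting error covariance. By linearity,
\begin{equation}
\begin{aligned}
\hat{\mb x}_{\mc U}(k)&=\textstyle\sum_{j\in\mc U}\bs\zeta_{\mc U,j}(k)\\
\bs\zeta_{\mc U,j}(k+1)&=\mb F_{\mc U}\bs\zeta_{\mc U,j}(k)+\mb K_{\mc U,j}\mb y_j(k)
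\end{aligned}
\end{equation}
where $\mb F_{\mc U}$ is stable and agent $j$ can compute $\bs\zeta_{\mc U,j}$ alone. Put $\tau=\lceil m/l\rceil$, $\Psi(\mb X)=\mb A\mb X\mb A\T+\mb I$, and $\bar a=\lceil18\max_j\|\mb P_{\{j\}}\|\rceil$. For each level $a\in\{1,\ldots,\bar a\}$, define
\begin{equation}
\begin{gathered}
d_a=2(a+\tau),\qquad\bs\Theta_a=\Psi^{d_a}(a\mb I),\\
\epsilon_a=(1+\|\mb A\|^4)^{a-\bar a}.
\end{gathered}
\end{equation}
The \emph{scale} of level $a$ is the integer $s$ with $2^s\leq a<2^{s+1}$.

\emph{Schedule.} Starting at instant $0$, time is divided into epochs $n=1,2,\ldots$. Epoch $n$ has $n$ blocks, each of length $2\tau n+2(\bar a+\tau+m)$. A block that starts at $t_0$ has the $n$ \emph{snapshot times} $t=t_0+2\tau\nu$, $0\leq\nu<n$. A vector in $\mathbb R^m$ is padded and cut into $\tau$ pieces of $l$ entries. To send it \emph{from instant $k$} means to broadcast the pieces at $k,k+2,\ldots,k+2\tau-2$. Unused instants carry zeros.

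\emph{Configuration.} Agent $i$ stores a level $a$ and a \emph{source} in $\{0\}\cup\mc N_i$. For each scale $s$, it also stores a rooted subtree of $\mc G$ that contains $i$ and has height at most $2^s$. Its \emph{active} tree is the one for the scale of its level. The configuration is constant during a block and is never communicated.

\emph{Aggregation.} Let $\mc U$ be the active tree of agent $i$, at scale $s$. If $i$ has depth $h\geq1$ in $\mc U$, then for each snapshot time $t$ it sends a partial sum from instant $t+2(2^s-h)+1$. Each piece is the corresponding piece of $\bs\zeta_{\mc U,i}(t)$ plus the messages received two instants earlier from its children in $\mc U$. A root forms its total in the same way, without sending it on the odd instants. If all members of $\mc U$ are regular and have $\mc U$ active at scale $s$, this total is $\hat{\mb x}_{\mc U}(t)$, and it can be sent from instant $t+2^{s+1}$.

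\emph{Distribution.} At level $a$, agent $i$ sends a \emph{snapshot} $\mb z_i(t)$ from instant $t+2a$. If its source is a neighbor $j$, each piece repeats what $j$ sent it two instants earlier. If its source is $0$, the snapshot is its total when it is the root of its active tree, and zero otherwise. In particular, $\mb z_i(t)=\mb z_j(t)$ whenever the source is a regular neighbor $j$ at level $a-1$.

\emph{Output.} For $t+d_a\leq k<t+d_a+2\tau$, the \emph{candidate} estimate is $\mb A^{k-t}\mb z_i(t)$. The agent outputs it if it lies within distance $n^{1/3}$ of the local predictor $\hat{\mb x}_{\{i\}}(k)$. Otherwise, and at instants without a candidate, it outputs $\hat{\mb x}_{\{i\}}(k)$.

\emph{Test.} For vectors $\mb u_t$ indexed by $n$ instants, write $\mb M(\mb u_t)=\frac1n\sum_t\mb u_t\mb u_t\T$. Averaging over the snapshot times, agent $i$ \emph{passes} a block if
\begin{equation}\label{test}
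\hat{\mb C}_i\triangleq\mb M\big(\mb A^{d_a}\mb z_i(t)-\mb p_i(t+d_a)\big)-\mb G_i\preccurlyeq\bs\Theta_a+\epsilon_a\mb I.
\end{equation}
Algorithm~\ref{alg} gives the updates. Within a block, every transmitted number is a fixed linear function of the agent's measurements and received numbers, so no information is hidden in the digits of a message.

\begin{algorithm}[t]
\caption{BR-LDF at agent $i$}
\label{alg}
\begin{algorithmic}
\STATE Start with the tree $\{i\}$ at every scale
\FOR{each epoch $n=1,2,\ldots$}
\STATE Set the level to $1$, the source to $0$, and all failure counts to zero
\FOR{each of the $n$ blocks}
\STATE Aggregate, distribute, and output estimates
\IF{test \eqref{test} fails}
\STATE Take the next source in a fixed cyclic order of $\{0\}\cup\mc N_i$
\STATE If this is failure number $L^a$ at a level $a<\bar a$, move to level $a+1$
\ENDIF
\ENDFOR
\STATE At the last instant of the epoch, redraw uniformly at random the tree of every scale $s$ for which $2^{s+1}$ is at most the final level
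\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Resilience and Performance Analysis}

The main result bounds the error of every regular agent in terms of its own benchmark.

\begin{theo}\label{th:main}
Let Assumption~1 hold, and let the regular agents run the BR-LDF. For every graph, every set $\mc B$, every causal attack, and every regular agent $i$,
\begin{equation}
\|\bar{\mb P}_i(T)\|\leq\beta_i\Gamma_i+O(T^{-1/9})
\end{equation}
where $\Gamma_i=54\gamma_i+4\lceil m/l\rceil$ and $\beta_i=\max_{0\leq d\leq\Gamma_i}\|\mb A^d\|^2$. In particular, if the system is nonexpansive and $l\geq m/\gamma_i$, then $\limsup_{T\to\infty}\|\bar{\mb P}_i(T)\|\leq62\gamma_i$.
\end{theo}

The proof needs two lemmas. The first shows that agents beyond distance $2\gamma_i$ matter little.

\begin{lem}\label{lem:local}
Let $D=\lceil2\gamma_i\rceil-1$, and let $\mc U$ be a shortest-path tree, rooted at $i$, on the regular agents $j$ with $\text{dist}(i,j)\leq D$. Then $\|\mb P_{\mc U}\|\leq2\gamma_i$.
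\end{lem}
\begin{proof}
Put $r=D+1$ and stack the sensors of $\mc U$ as $\mb y=\mb H\mb x+\mb v$. Let $\mb V$ be the covariance of $\mb x(k)$ given $\mb x(k-r)$ and $\mb y(k-r),\ldots,\mb y(k-1)$. Every measurement in~\eqref{bench} taken at or after $k-r$ comes from $\mc U$, and older ones add nothing once $\mb x(k-r)$ is given. Hence $\mb V\preccurlyeq\mb P_i^*$.

Let $\mb c_0$ be a leading unit eigenvector of $\mb P_{\mc U}$. Let $\mb q_h$ be the coefficient of $\mb y(k-h)$ in the corresponding conditional mean of $\mb c_0\T\mb x(k)$, and put $\mb c_h=\mb A\T\mb c_{h-1}-\mb H\T\mb q_h$. By telescoping, for $0\leq u\leq r$,
\begin{align}
\mb c_0\T\mb x(k)={}&\textstyle\sum_{h=1}^u\mb q_h\T\mb y(k-h)+\mb c_u\T\mb x(k-u)\nonumber\\
&+\textstyle\sum_{h=1}^u\big(\mb c_{h-1}\T\mb w(k-h)-\mb q_h\T\mb v(k-h)\big).\label{tele}
\end{align}
The terms of the last sum are independent of each other and of $\mc F_{k-u}$. For $u=r$, this sum differs from the error of the conditional mean by a function of $\mb x(k-r)$. Its variance is therefore at most $\mb c_0\T\mb V\mb c_0\leq\gamma_i$. In particular, $\sum_{h<r}\|\mb c_h\|^2\leq\gamma_i$, so $\|\mb c_u\|^2\leq\gamma_i/r\leq1/2$ for some $u<r$.

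For this $u$, estimate $\mb c_0\T\mb x(k)$ by the first line of~\eqref{tele}, with $\hat{\mb x}_{\mc U}(k-u)$ in place of $\mb x(k-u)$. The limiting error variance is at most $\gamma_i+\|\mb P_{\mc U}\|/2$. By the optimality of the Kalman predictor, it is at least $\|\mb P_{\mc U}\|$.
\end{proof}

The second lemma shows that no causal attack can deceive the test.

\begin{lem}\label{lem:conc}
Fix $\delta>0$, and let $t$ range over $n$ distinct deterministic instants. Each of the following holds with probability at least $1-Ce^{-cn}$, where $c$ and $C$ depend only on $\delta$ and the model of $\mb g$.

(a) If $\mb g(t)$ is the output of a stable time-invariant linear system driven by the noises, with Gaussian initial state and limiting covariance $\mb G$, then $\|\mb M(\mb g(t))-\mb G\|\leq\delta$.

(b) If $\mb g(t)$ is a fixed linear function of the noises at $t,\ldots,t+h$, with covariance $\mb G$, and $\mb u_t$ is $\mc F_t$-measurable, then
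\[
\|\mb M(\mb u_t+\mb g(t))-\mb M(\mb u_t)-\mb G\|\leq\delta(1+\|\mb M(\mb u_t)\|).
\]
\end{lem}
\begin{proof}
For a centered Gaussian vector with bounded covariance norm, the Hanson--Wright inequality~\cite{hw} states that a quadratic form with matrix $\mb B$ deviates from its mean by more than $z$ with probability at most $2\exp(-c\min\{z^2/\tr(\mb B\T\mb B),z/\|\mb B\|\})$. In (a), stability bounds the covariance norm of the stacked vector, and the mean and the covariance transient decay geometrically. Applying the inequality to each entry of $n\mb M$, with $z$ proportional to $n$, gives (a).

For (b), part (a) with a time shift handles $\mb M(\mb g(t))$. Each entry of the cross term is a fixed linear combination of sums $\frac1n\sum_tu_t\omega_t$. Here $u_t$ is an entry of $\mb u_t$, and $\omega_t$ is a standard normal coordinate of the noise at $t+j$, for a fixed $j\leq h$. By successive conditioning, $\exp(\pm2\eta\sum u_t\omega_t-2\eta^2\sum u_t^2)$ has mean one for every $\eta>0$. Markov's inequality gives
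\[
\Pr\big\{|\textstyle\sum u_t\omega_t|>\eta\,(n+\sum u_t^2)\big\}\leq2e^{-2\eta^2n}
\]
and a sufficiently small $\eta$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $i$, and take $D\geq1$ and $\mc U$ from Lemma~\ref{lem:local}. Choose $s$ with $2D<2^s\leq4D$, and put
\[
a^*=2^s+D,\qquad a^\dagger=2^{s+1}+D.
\]
Then $a^*\geq2\gamma_i$ and $a^\dagger\leq9D<18\gamma_i\leq\bar a$, where the last inequality uses $\mb P_i^*\preccurlyeq\mb P_{\{i\}}$. We show that agent $i$ rarely reaches level $a^\dagger$.

\emph{Step 1: Typical epochs.} For a regular agent $j$ at level $a$ in a given block, let
\[
\mb M_j^h=\mb M\big(\mb A^{d_a+h}\mb z_j(t)-\mb x(t+d_a+h)\big).
\]
Call an epoch \emph{typical} if, in each of its blocks, for all regular $j$ and $0\leq h\leq2\tau$,
\begin{gather}
\|\hat{\mb C}_j-\mb M_j^0\|\leq\delta(1+\|\mb M_j^0\|)\label{t1}\\
\|\mb M_j^h-\Psi^h(\mb M_j^0)\|\leq\delta(1+\|\mb M_j^0\|)\label{t2}\\
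\big\|\mb M\big(\mb A^{d}\hat{\mb x}_{\mc U}(t)-\mb x(t+d)\big)-\Psi^{d}(\mb P_{\mc U})\big\|\leq\delta\label{t3}
\end{gather}
where $d=d_{a^*}$. Levels are determined before a block begins, and $\mb z_j(t)$ is $\mc F_{t+d_a}$-measurable. Thus Lemma~\ref{lem:conc}(b), applied conditionally on the start of the block, covers~\eqref{t1} and~\eqref{t2}. Part (a) covers~\eqref{t3}. Epoch $n$ is therefore atypical with probability at most $Cne^{-cn}$, and the expected number of atypical epochs is $O(1)$.

Suppose that $j$ passes a block of a typical epoch at level $a$. For $\delta\leq1/2$, \eqref{test} and~\eqref{t1} bound $\|\mb M_j^0\|$ by a constant. Together with~\eqref{t2}, they give
\begin{equation}\label{pass}
\mb M_j^h\preccurlyeq\Psi^h(\bs\Theta_a+\epsilon_a\mb I)+C\delta\mb I,\quad0\leq h\leq2\tau
\end{equation}
with $C$ independent of $\delta$. We fix $\delta$ so small that $C\delta\leq1$ and that the following two facts hold in typical epochs.

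(F1) If a regular agent $j$ passes at level $a-1$, then a regular agent $j'$ at level $a$ with source $j$ passes the same block. Indeed, $\mb M_{j'}^0=\mb M_j^2$ and
\[
\Psi^2(\bs\Theta_{a-1}+\epsilon_{a-1}\mb I)\preccurlyeq\bs\Theta_a+\|\mb A\|^4\epsilon_{a-1}\mb I.
\]
Since $\|\mb A\|^4\epsilon_{a-1}<\epsilon_a$, the claim follows from~\eqref{pass} and~\eqref{t1}.

(F2) If $i$ is at level $a^*$ and $\mb z_i(t)=\hat{\mb x}_{\mc U}(t)$ throughout a block, then $i$ passes. This follows from~\eqref{t3} and~\eqref{t1}, because $\mb P_{\mc U}\preccurlyeq a^*\mb I$ by Lemma~\ref{lem:local}.

\emph{Step 2: In a typical epoch, the levels of adjacent regular agents never differ by more than one.} Consider a first violation. After some block, $j'$ moves from level $a$ to $a+1$, while its regular neighbor $j$ remains at a level of at most $a-1$. Levels do not decrease and there was no earlier violation, so $j$ was at level $a-1$ during the whole stay of $j'$ at level $a$.

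During that stay, $j'$ failed $L^a$ blocks. It cycles through at most $L$ sources, one per failure, so at least $L^{a-1}$ of those blocks had source $j$. By (F1), agent $j$ failed each of them. Then $j$ has moved to level $a$, a contradiction.

\emph{Step 3: An installed tree stays installed.} Say that $\mc U$ is \emph{installed} if all its members store it for scale $s$. Suppose that this holds in a typical epoch. Whenever $i$ is at level $a^*$, Step~2 places the levels of all members in
\[
[a^*-D,\,a^*+D]=[2^s,\,2^s+2D]\subset[2^s,2^{s+1}).
\]
All of them then have $\mc U$ active, and the total at $i$ is $\hat{\mb x}_{\mc U}(t)$, whatever the Byzantine agents send. By (F2), source $0$ never fails at this level. Hence $i$ fails at most $L-1$ blocks at level $a^*$ and never goes above it. By Step~2, no member reaches level $2^{s+1}$, so none redraws its tree for scale $s$.

\emph{Step 4: Failures lead to installation.} Call a typical epoch \emph{lost} if $i$ reaches level $a^\dagger$ in it. By Step~2, every member of $\mc U$ ends a lost epoch at a level of at least $2^{s+1}$, so they all redraw for scale $s$. Whether an epoch is lost is determined before these independent draws. There are at most $(L+1)^L$ rooted subtrees, so a lost epoch installs $\mc U$ with conditional probability at least $\pi=(L+1)^{-L^2}$.

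Let $N_{\rm a}$, $N_{\rm l}$, and $N_{\rm i}$ count the atypical epochs, the lost epochs, and the lost epochs that install $\mc U$. By Step~3, an atypical epoch must occur between an installation and the next lost epoch, so $N_{\rm i}\leq1+N_{\rm a}$. Therefore
\[
\pi\,\E\{N_{\rm l}\}\leq\E\{N_{\rm i}\}\leq1+\E\{N_{\rm a}\}=O(1).
\]

\emph{Step 5: The error.} Call an instant \emph{good} if its epoch is typical and not lost, agent $i$ passes its block, and it has a candidate. Let $\mb u(k)$ be the error of the candidate. In such a block $a\leq9D-1$. For $h<2\tau$, we have $d_a+h\leq\Gamma_i$, and~\eqref{pass} gives
\[
\|\mb M_i^h\|\leq\beta_i(a+d_a+h+1)+1\leq\beta_i(3a+4\tau+1)\leq\beta_i\Gamma_i.
\]
Thus the average of $\mb u(k)\mb u\T(k)$ over the good instants of a block is at most $\beta_i\Gamma_i\mb I$.

Let $\mb e^\circ(k)$ be the error of the local predictor, which has bounded moments. At a good instant of epoch $n$, the candidate is rejected only if $\|\mb u-\mb e^\circ\|>n^{1/3}$, so
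\[
\mb e_i\mb e_i\T\preccurlyeq\mb u\mb u\T+n^{-1/3}\big(\|\mb e^\circ\|^4+\|\mb u-\mb e^\circ\|^2\big)\mb I.
\]
Summed over the good instants of epochs $1,\ldots,n$, the last term has expectation $O(n^{8/3})$.

In a typical epoch that is not lost, agent $i$ fails at most $\sum_{a<a^\dagger}L^a=O(1)$ blocks. Each block has $O(1)$ instants without a candidate. With Steps~1 and~4, the expected number of instants in epochs $1,\ldots,n$ that are not good is $O(n^2)$. At each of them,
\[
\|\mb e_i\|^2\leq2n^{2/3}+2\|\mb e^\circ\|^2\leq3n^{2/3}+n^{-2/3}\|\mb e^\circ\|^4
\]
so they also contribute $O(n^{8/3})$ in expectation.

If $T$ lies in epoch $n$, then $T$ is of order $n^3$, and the first $n$ epochs contain $T+O(n^2)$ instants. Hence $\|\bar{\mb P}_i(T)\|\leq\beta_i\Gamma_i+O(n^{-1/3})$, which is the first claim. For the second, $\beta_i=1$ and $\lceil m/l\rceil\leq\lceil\gamma_i\rceil\leq2\gamma_i$.
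\end{proof}

\begin{rem}
If $\mb A$ is only power-bounded, the factor $62$ is multiplied by at most $\sup_d\|\mb A^d\|^2$. The same factor applies to the MSE when $\mb P_i^*$ is a multiple of the identity, and in general the factor for the MSE is at most $m$ times larger. Our bound on the transient involves $1/\pi$ and $L^{a^\dagger}$. Theorem~\ref{th:main} therefore identifies what is achievable, rather than a practical design.
\end{rem}

\section{Low-Complexity Anchored Consensus Filter}

The BR-ACF keeps the message format of~\cite{moradi}. Agent $j$ shares $\mb S_j(k)\bar{\mb x}_j(k)$ together with the indices of the entries, where $\mb S_j(k)$ is a diagonal selection matrix with $l$ ones. For regular agents, $\bar{\mb x}_j=\hat{\mb x}_j$.

\noindent\textbf{Assumption~2}: Each regular agent draws $\mb S_j(k)$ uniformly and afresh at instant $k$, so that $\E\{\mb S_j(k)\}=p_e\mb I$ with $p_e=l/m$.

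Agent $i$ runs finitely many \emph{anchors}, which are local observers
\[
\mb b_{ir}(k+1)=\mb A\mb b_{ir}(k)+\mb K_{ir}\big(\mb y_i(k)-\mb H_i\mb b_{ir}(k)\big)
\]
with $\mb A-\mb K_{ir}\mb H_i$ stable. Put $\varrho_k=\log(k+2)$. Let $\mb d_{ij}(k)=\mb S_j(k)(\bar{\mb x}_j(k)-\hat{\mb x}_i(k))$ if this vector has norm at most $4\varrho_k$, and $\mb d_{ij}(k)=\mb 0$ otherwise. For a vector $\bs\theta$ with one weight in $[0,1]$ per neighbor and per anchor, define
\begin{align}
\tilde{\mb x}_i(k+1;\bs\theta)={}&\mb A\hat{\mb x}_i(k)+\textstyle\sum_{j\in\mc N_i}\theta_j\mb A\mb d_{ij}(k)\nonumber\\
&+\textstyle\sum_r\theta'_r\big(\mb b_{ir}(k+1)-\mb A\hat{\mb x}_i(k)\big)\nonumber\\
\triangleq{}&\mb A\hat{\mb x}_i(k)+\bs\Phi_i(k+1)\bs\theta.
\end{align}
The estimate $\hat{\mb x}_i(k)$ is the projection of $\tilde{\mb x}_i(k;\bs\theta_i(k))$ onto the ball of radius $\varrho_k$ around $\mb b_{i1}(k)$. With $\Pi$ clipping each weight to $[0,1]$, the weights follow
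\begin{equation}\label{ogd}
\bs\theta_i(k+m)=\Pi\Big[\bs\theta_i(k)-\tfrac1{\sqrt k}\bs\Phi_i\T(k)\big(\hat{\mb x}_i(k)-\mb p_i(k)\big)\Big].
\end{equation}
The anchors, the estimate, and $\bs\theta_i(1),\ldots,\bs\theta_i(m)$ start at zero. The cost per instant is linear in the numbers of neighbors and anchors.

Let there be $N$ regular agents, with network-wide MSE $J(T)=\frac1N\sum_{i\notin\mc B}\tr(\bar{\mb P}_i(T))$. Call weights $c_{ij}=c_{ji}\in[0,1]$ on the links between regular agents \emph{admissible} if $p_e\sum_jc_{ij}\leq1$ for all $i$. Let $\mb L$ be the Laplacian with weights $p_ec_{ij}$. Choose one anchor at each regular agent, stack their errors into $\bs\xi(k)$, and put
\[
\Xi(\lambda)=\lim_{k\to\infty}\tfrac1N\E\big\{\bs\xi\T(k)\big((\mb I+\lambda\mb L)^{-1}\otimes\mb I\big)\bs\xi(k)\big\}.
\]
This measures the error left after smoothing the anchors over the regular subgraph. The weights and the choice of anchors serve only the analysis, and the agents need not know them.

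\begin{theo}\label{th:acf}
Let Assumptions~1 and~2 hold, and put $\alpha=1-1/\max\{1,\|\mb A\|^2\}$. For every graph, set $\mc B$, and causal attack, all admissible weights, every choice of anchors, and every $\lambda\geq0$, the MSE $J=J(T)$ of the BR-ACF satisfies
\begin{equation}\label{acf}
J^2\leq\Xi(\lambda)\big[J+4\lambda(\alpha J+m)\big]+O(T^{-1/2}\log^4T).
\end{equation}
\end{theo}
\begin{proof}
Write $\varepsilon_T=T^{-1/2}\log^4T$ and $\tilde{\mb e}_i(k;\bs\theta)=\tilde{\mb x}_i(k;\bs\theta)-\mb x(k)$. By construction, the norms of $\mb e_i(k)$, $\bs\Phi_i(k)$, and $\tilde{\mb e}_i(k;\bs\theta)$ are at most $C\varrho_k$ plus norms of Gaussian vectors with bounded moments. Let $\Omega_k$ be the event that $\mb x(k)$ lies in the projection ball of every regular agent. Its complement has probability at most $Ce^{-c\log^2k}$. By the Cauchy--Schwarz inequality, the complements contribute a summable amount to all expectations below.

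Projected gradient steps along arbitrary vectors $\mb q_k$, with nonincreasing step sizes $\eta_k$ on a convex set of diameter $\Delta$, satisfy~\cite{zinkevich}
\[
\textstyle\sum_{k\leq T}\mb q_k\T(\bs\theta_k-\bs\theta)\leq\frac{\Delta^2}{2\eta_T}+\frac12\sum_{k\leq T}\eta_k\|\mb q_k\|^2
\]
for every $\bs\theta$ in the set. Apply this to~\eqref{ogd} on each residue class modulo $m$, with $\mb q_k=\bs\Phi_i\T(k)(\mb e_i(k)-\mb g_i(k))$. We have $\E\{\|\mb q_k\|^2\}=O(\varrho_k^4)$. On the left, $\mb g_i(k)$ drops out in expectation, because all other factors are $\mc F_k$-measurable. Moreover, on $\Omega_k$, the projection property gives $\mb e_i\T(k)\big(\mb e_i(k)-\tilde{\mb e}_i(k;\bs\theta_i(k))\big)\leq0$. Adding the two inequalities yields, for every fixed $\bs\theta$,
\begin{equation}\label{vi}
\frac1T\sum_{k=1}^T\E\big\{\|\mb e_i(k)\|^2-\mb e_i\T(k)\tilde{\mb e}_i(k;\bs\theta)\big\}\leq O(\varepsilon_T).
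\end{equation}

We use~\eqref{vi} twice. First, take $\theta_j=c_{ij}/4$ for the regular neighbors and all other weights zero. On $\Omega_k$, no regular message is discarded, so $\tilde{\mb e}_i(k+1;\bs\theta)=\mb A\mb u_i(k)-\mb w(k)$ with
\[
\mb u_i(k)=\mb e_i(k)+\tfrac14\textstyle\sum_jc_{ij}\mb S_j(k)\big(\mb e_j(k)-\mb e_i(k)\big).
\]
Stack these vectors over the regular agents and write $\bar{\mb L}=\mb L\otimes\mb I$. Given $\mc F_k$, the mean of $\mb u$ is $(\mb I-\bar{\mb L}/4)\mb e$. Since $\mb L\preccurlyeq2\mb I$, its squared norm is at most $\|\mb e\|^2-\frac38\mb e\T\bar{\mb L}\mb e$. The total conditional variance of $\mb u$ is
\[
\tfrac1{16}p_e(1-p_e)\textstyle\sum_i\sum_jc_{ij}^2\|\mb e_j-\mb e_i\|^2\leq\tfrac18\mb e\T\bar{\mb L}\mb e.
\]
Let $Z=\frac1{NT}\sum_{k=1}^T\E\{\mb e\T(k)\bar{\mb L}\mb e(k)\}$. Using $2\mb e_i\T\tilde{\mb e}_i\leq\|\mb e_i\|^2+\|\tilde{\mb e}_i\|^2$ in~\eqref{vi}, and shifting time by one instant at a cost of $O(\varrho_T^2/T)$, we obtain
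\[
J\leq\max\{1,\|\mb A\|^2\}\,(J-Z/4)+m+O(\varepsilon_T).
\]
Hence the disagreement is small under every attack:
\begin{equation}\label{dis}
Z\leq4(\alpha J+m)+O(\varepsilon_T).
\end{equation}

Second, give weight one to the chosen anchor and zero to everything else, so that $\tilde{\mb e}=\bs\xi$. The Cauchy--Schwarz inequality, weighted by $\mb I+\lambda\bar{\mb L}$ and its inverse, turns~\eqref{vi} into
\[
J\leq\sqrt{(J+\lambda Z)\big(\Xi(\lambda)+O(1/T)\big)}+O(\varepsilon_T).
\]
The case $\lambda=0$ shows that $J=O(1)$. Squaring and inserting~\eqref{dis} proves~\eqref{acf}.
\end{proof}

To interpret the bound, let $\mb H_i=\mb H$ for all $i$, with arbitrary $\mb R_i$. Suppose that the regular agents knew $\mc B$, cut it off, and ran the filter of~\cite{moradi} with constant common gains, namely
\begin{align}
\hat{\mb x}_i(k+1)={}&\mb A\hat{\mb x}_i(k)+\mb K\big(\mb y_i(k)-\mb H\hat{\mb x}_i(k)\big)\nonumber\\
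&+\mb C\textstyle\sum_jc_{ij}\mb S_j(k)\big(\hat{\mb x}_j(k)-\hat{\mb x}_i(k)\big)\label{cdf}
\end{align}
with admissible weights and $\|\mb C\|\leq1$. Let $J_0$ be the limit inferior of its network-wide MSE.

\begin{cor}\label{cor}
Under Assumptions~1 and~2, let $\|\mb A\|\leq1$, and let $\mb K$ be an anchor gain of every regular agent. Suppose that the singular values of $\mb F=\mb A-\mb K\mb H$ lie in $[f_-,f_+]\subset[0,1)$, and put $\chi=(1-f_-^2)/(1-f_+^2)$. Then, under every causal attack,
\[
\limsup_{T\to\infty}J(T)\leq\tfrac12(1+\sqrt{33})\,\chi J_0\leq3.4\,\chi J_0.
\]
For $\mb A=\mb H=\mb I$ and $\mb K=\kappa\mb I$ with $0<\kappa<2$, we can take $\chi=1$.
\end{cor}
\begin{proof}
By Jensen's inequality, averaging the errors of~\eqref{cdf} over the selection matrices can only lower the MSE. The averaged errors have the transition matrix $\mb I\otimes\mb F-\mb L\otimes\mb C$.

The state noise enters through the kernel of $\mb L$ and contributes $X=\sum_{d\geq0}\tr(\mb F^d(\mb F^d)\T)\geq m/(1-f_-^2)$ per agent. Along an eigenvector of $\mb L$ with eigenvalue $\mu$, the transition matrix is $\mb F-\mu\mb C$. Its smallest squared singular value is at least $f_-^2-2\mu$. Thus the variance of the measurement noise entering this mode is multiplied by at least $1/(1-f_-^2+2\mu)$. Put $\lambda=2/(1-f_-^2)$ and
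\[
Y=\tfrac1N\textstyle\sum_i\tr(\mb K\mb R_i\mb K\T)\,[(\mb I+\lambda\mb L)^{-1}]_{ii}.
\]
Summing over the modes gives $J_0\geq X+Y/(1-f_-^2)$.

The anchors with gain $\mb K$ share their state-noise component and have independent measurement-noise components. Hence $\Xi(\lambda)\leq X+Y/(1-f_+^2)\leq\chi J_0$. Also, $\lambda m\leq2J_0$ and $\alpha=0$. In the limit, \eqref{acf} gives $J^2\leq\chi J_0(J+8J_0)$, and the claim follows because $\chi\geq1$.
\end{proof}

\section{Coordinated Attacks and Performance Limits}

We first examine the two terms of $\Gamma_i$.

\begin{prop}\label{prop}
(a) If the Byzantine agents send only zeros, then every filter has $\liminf_{T\to\infty}\|\bar{\mb P}_i(T)\|\geq\gamma_i$, even if $\mc B$ is known and the messages are unlimited.

(b) Let $\mb A=\mb H_i=\mb I$ and $\mb R_i=\sigma^2\mb I$, and let $t\leq\sigma$ be a positive integer with $2tl|\mc N_i|\leq m$. Even without attack, every filter whose messages are linear in the measurements, with coefficients independent of the data, has $\liminf_{T\to\infty}\|\bar{\mb P}_i(T)\|\geq t/4$.
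\end{prop}
\begin{proof}
(a) By induction on $k$, the estimate $\hat{\mb x}_i(k)$ is a function of the measurements in~\eqref{bench} and of independent draws. Its error matrix therefore dominates the conditional covariance in~\eqref{bench}.

(b) Condition on the coefficients, on $\mc F_{k-t}$, and on $\mb y_i(k-t),\ldots,\mb y_i(k-1)$. In each coordinate, these measurements carry an information matrix of trace at most $t^2/\sigma^2\leq1$ about the last $t$ state-noise samples. The posterior covariance of those samples is at least $\mb I/2$, so $\mb x(k)$ has covariance at least $(t/2)\mb I$. In these $t$ instants, agent $i$ receives at most $m/2$ jointly Gaussian numbers. Conditioning on them subtracts a matrix of rank at most $m/2$. Thus $\E\{\|\mb e_i(k)\|^2\}\geq mt/4$ for all $k\geq t$.
\end{proof}

\begin{rem}\label{rem:obs}
Theorem~\ref{th:main} fails without Assumption~1. Take a scalar zero-mean random walk and a path of three agents. The middle agent has no sensor, and the outer agents have identical ones. One outer agent is Byzantine and runs the prescribed filter on the negated measurements of the other. The middle agent then cannot distinguish the state $x$ with one adversary from $-x$ with the other. The two errors average to at least $\E\{x^2(k)\}\to\infty$, although its benchmark is finite.
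\end{rem}

\begin{rem}
Choosing the most accurate message does not defeat coordination. Let $m=1$, $A=H_i=1$, and $R_i=\sigma^2$. Let each regular agent have fewer than $\Delta$ neighbors, one of them Byzantine. All Byzantine agents send $x(k)+\delta(k)$, with the \emph{same} white Gaussian $\delta(k)$ of variance $V=\sigma/\sqrt\Delta$. Suppose that each regular agent adopts this message and corrects it by its own measurement with a common gain $\kappa$. Any weighted average of at most $\Delta$ regular estimates then has error variance at least
\[
(1-\kappa)^2V+\kappa^2V^2+1=V+(1-\kappa V)^2+\kappa^2V>V.
\]
The falsified message is thus always the more accurate choice. Yet the error stays above $\sigma/\sqrt\Delta$, however large the network is. The BR-LDF escapes this trap through trees of regular agents, and the BR-ACF by reinjecting the anchors.
\end{rem}

\section{Illustrative Example}

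Let $\mb A=\mb H_j=\mb I$ and $\mb R_j=\sigma^2\mb I$ with $\sigma\geq2$. An isolated agent has an error of at least $\sigma$ per entry. Let $n_i(r)$ be the number of regular agents $j$ with $\text{dist}(i,j)\leq r$. Averaging their measurements over the instants $k-1-2r,\ldots,k-1-r$ shows that
\[
\gamma_i\leq\min_{r\geq0}\Big\{2r+1+\frac{\sigma^2}{(r+1)\,n_i(r)}\Big\}.
\]
If $n_i(r)\geq r^d$ at $r=\lceil\sigma^{2/(d+2)}\rceil$, as in a large $d$-dimensional grid, the long-run error of the BR-LDF per entry is at most an absolute constant times $\sigma^{2/(d+2)}+m/l$. If $n_i(r)\geq2^r$ at $r=\lceil2\log_2\sigma\rceil$, it is at most an absolute constant times $\log\sigma+m/l$. These bounds are unchanged when any number of Byzantine agents is attached anywhere. Taking $\sigma=m$ and $l=1$ on a binary tree, Proposition~\ref{prop}(b) shows that linear filters cannot avoid the term $m/l$.

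For comparison, take~\eqref{cdf} with $\mb K=\kappa\mb I$, $0<\kappa<2$. Since $[(\mb I+\lambda\mb L)^{-1}]_{ii}\geq1/(1+2\lambda)$, the proof of Corollary~\ref{cor} gives
\[
\frac{J_0}m\geq\frac1{2\kappa}+\frac{\kappa^2\sigma^2}5\geq\frac23\sigma^{2/3}
\]
on every graph. For fixed $m/l$ and large $\sigma$, the BR-LDF under attack on a rapidly growing network therefore outperforms this consensus filter without attack by an unbounded factor.

\section{Conclusion}

For locally observable, nonexpansive systems and a known network model, this paper showed that any number of coordinated Byzantine agents and a budget of $l\geq m/\gamma_i$ numbers per instant together cost at most a factor of $62$ in long-run worst-direction error. The comparison is with an oracle that removes the adversaries and communicates without limit. Within this range, the amount of sharing changes the best attainable accuracy by at most a constant factor. For a common observation matrix, an anchored consensus filter retains the accuracy of attack-free consensus filtering up to a network-independent factor, at low cost. It remains open whether the order-optimal error can be reached after a transient that is polynomial in the network size.

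\end{document}
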